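# A Short Proof that Bounds Arc Consistency with Projections is Confluent and Stronger than Reified Bounds Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds arc consistency (BAC) and its extension by cost projections (BAC$^\varnothing$) were designed by Zytnicki, Gaspin, de Givry, and Schiex to filter weighted constraint networks with large finite domains. These authors proved that both are confluent, and that BAC$^\varnothing$ is strictly stronger than bounds consistency on the crisp model with cost variables. In this paper, we derive these results from one observation: projections do not change the sum of the minima of the cost functions, constant included, over any product of subdomains. BAC$^\varnothing$ therefore deletes bounds according to a fixed test on the input network. This gives confluence, with an explicit closure and no lattice theory. The comparison with the crisp model then takes a single support argument, valid for all variables and all arities. We also include the time and space analysis.

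## 1. Introduction

In a Weighted Constraint Satisfaction Problem (WCSP), one minimizes a sum of local cost functions over variables with finite domains. Exact solvers prune their search with soft local consistencies, which delete values and move costs between functions (Larrosa, 2002; Cooper & Schiex, 2004). Cost moves complicate the analysis of these methods, because the network changes during filtering and the result often depends on the order of the operations.

For large domains, Zytnicki, Gaspin, de Givry, and Schiex (2009) introduced BAC, which only deletes domain bounds, and BAC$^\varnothing$, which also moves costs to a constant lower bound. Their analysis culminates in the theorem that BAC$^\varnothing$ is strictly stronger than bounds consistency on the reified network of Petit, Régin, and Bessière (2000). This is their Proposition 6.6. The closures involved are well defined by their two confluence results, Propositions 3.3 and 4.3.

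Their confluence proofs apply Tarski's theorem to two lattices, the second of which records both the domains and the cost moved out of each function. Their comparison rests on a lemma about binary networks that are already BAC$^\varnothing$. It treats separately the original variables, the lower bounds of the cost variables, and their upper bounds.

We give a shorter proof of all three results, for any arity and for a finite or infinite maximum cost. As usual, all outcomes with an empty domain count as the same failure. We first remove cost moves from the problem by means of an invariant (Lemma 4.2), after which confluence follows from the elementary argument used for crisp networks. We then give each cost variable, as its domain, the minima of its function at the bounds of the original variables (Lemma 6.4). With this choice, every bound comes with its supports.

No external result is used. Section 5, which can be skipped, recovers the complexity bounds by the original counting argument. One of them, $O(n^2r^2d^{r+1})$, needs the number of cost functions to be $O(n^2)$, a condition that is tacit in the original paper.

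## 2. Definitions and Notations

This section presents crisp and weighted networks in a common language of boxes and faces.

### 2.1 Constraint Networks

We consider $n\ge 1$ variables, each with a finite, non-empty, totally ordered domain $D(x)$. A *box* is a product $B=\prod_x B_x$ of non-empty sets $B_x\subseteq D(x)$, which need not be intervals. The *bounds* of $B_x$ are its least and greatest elements. For a bound $v$ of $B_x$, the box $B[x=v]$ obtained by replacing $B_x$ with $\{v\}$ is a *face of $B$ at $x$*.

**Definition 2.1** *A test specifies, for each variable $x$, which boxes pass at $x$, in such a way that any box containing a passing box also passes. A box is stable if, for every $x$, its faces at $x$ pass at $x$.*

*Filtering* by a test starts from $B=\prod_x D(x)$. At each step, it picks a face $B[x=v]$ that fails at $x$ and deletes $v$ from $B_x$. It stops when $B$ is stable or when some variable has no value left. In the second case the outcome is called *empty*, and we do not distinguish between empty outcomes. The following fact is standard (see Apt, 1999; Bessiere, 2006).

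**Lemma 2.2** *Filtering never deletes a value of a stable box. Hence, in any order, it returns the greatest stable box if there is a stable box, and the empty outcome otherwise.*

**Proof:** Let $A$ be a stable box inside the current box $B$, and let $v\in A_x$ be a bound of $B_x$. Then $v$ is a bound of $A_x$, so $A[x=v]$ passes at $x$, and so does the larger box $B[x=v]$. Thus $v$ is not deleted. A non-empty outcome is stable and, by the above, contains every stable box. $\square$

A *constraint network* adds to the variables a set of constraints, each of which allows certain tuples of values for the variables it involves.

**Definition 2.3 (Bounds consistency)** *A box passes the bounds consistency test at $x$ if, for each constraint involving $x$, it contains an assignment satisfying that constraint. The stable boxes of this test are called bounds consistent.*

This is the $bounds(\mathcal D)$ consistency of Choi, Harvey, Lee, and Stuckey (2006).

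### 2.2 Weighted Constraint Networks

Let $k$ be a positive integer or $\infty$. Costs are the non-negative integers below $k$, together with $k$. They are combined by $a\oplus b=\min(k,a+b)$. For $b\le a$, we put $a\ominus b=a-b$ if $a<k$, and $k\ominus b=k$. The map $a\mapsto a\ominus b$ is non-decreasing, and

$$(a\ominus b)\oplus b=a. \tag{1}$$

**Definition 2.4** *A weighted constraint network (WCN) consists of variables with their domains, a maximum cost $k$, a constant cost $w_\varnothing$, and cost functions $w_S$ indexed by non-empty sets $S$ of variables, called scopes. The function $w_S$ gives a cost to each assignment of $S$.*

Below, $S$ always ranges over these non-empty scopes. For an assignment $t$ of all the variables, $w_S(t)$ is the cost of its restriction to $S$. For a box $F$, we write

$$m_S(F)=\min_{t\in F}w_S(t).$$

Enlarging $F$ cannot increase $m_S(F)$.

## 3. Bounds Arc Consistency (BAC)

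BAC examines a bound of $x$ by adding up the least costs that it forces in the functions involving $x$.

**Definition 3.1 (Zytnicki et al., 2009)** *A box $F$ passes the BAC test at $x$ if*

$$T_x(F):=w_\varnothing\oplus\bigoplus_{S\ni x}m_S(F)<k.$$

*A WCN is BAC if the box of its domains is stable for this test.*

**Proposition 3.2 (Confluence)** *The outcome of enforcing BAC on a WCN does not depend on the order of the deletions.*

**Proof:** Enlarging $F$ cannot increase $T_x(F)$, so Lemma 2.2 applies. $\square$

## 4. Enhancing BAC with Projections

Let $B$ be the box of current domains and let $\alpha=m_S(B)$. To *project* $w_S$ is to replace $w_S$ by $w_S\ominus\alpha$ on $B$, and $w_\varnothing$ by $w_\varnothing\oplus\alpha$.

**Definition 4.1 (Zytnicki et al., 2009)** *A WCN with box of domains $B$ is $\varnothing$-inverse consistent ($\varnothing$-IC) if $m_S(B)=0$ for every $S$. It is BAC$^\varnothing$ if it is both BAC and $\varnothing$-IC.*

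An *enforcement* of BAC$^\varnothing$ is any finite sequence of projections and BAC deletions that ends with the empty outcome or with a BAC$^\varnothing$ network. Each deletion uses the costs in force at that moment, so the BAC test varies along the way. We replace it with a fixed test by summing over *all* the functions of the *input* network $\mathcal P$:

$$L(F):=w_\varnothing\oplus\bigoplus_S m_S(F).$$

The condition $L(F)<k$, used at every variable, is a test. We call its stable boxes *$L$-stable*.

**Lemma 4.2 (Invariance)** *Let $\mathcal P'$, with box of domains $B$, be obtained from $\mathcal P$ by deletions and projections, and let primes denote quantities computed in $\mathcal P'$.*

*(a) For every box $F\subseteq B$, we have $L'(F)=L(F)$.*

*(b) For every face $F$ of $B$ at $x$, we have $T'_x(F)\le L(F)$, with equality if $\mathcal P'$ is $\varnothing$-IC.*

**Proof:** Deletions change no cost on $F$. A projection turns the two terms $w_\varnothing$ and $m_S(F)$ into $w_\varnothing\oplus\alpha$ and $m_S(F)\ominus\alpha$, which have the same combined cost by (1). This proves (a).

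The sum $T'_x(F)$ is $L'(F)$ without the terms for which $x\notin S$. Fixing $x$ does not affect these terms, so they equal $m'_S(B)$, which is $0$ under $\varnothing$-IC. This proves (b). $\square$

**Proposition 4.3 (Confluence)** *If $\mathcal P$ has no $L$-stable box, every enforcement of BAC$^\varnothing$ has the empty outcome. Otherwise, every enforcement returns the same WCN: its domains form the greatest $L$-stable box $B^*$, its cost functions are $w_S\ominus m_S(B^*)$, and its constant is $L(B^*)$.*

**Proof:** By Lemma 4.2(b), each deleted face has $L(F)=k$, and a non-empty final box is $L$-stable. The deletions thus form a filtering by the test $L(F)<k$, and Lemma 2.2 determines the domains.

Suppose the outcome is not empty. Projections have lowered all the costs of $w_S$ other than $k$ by a common amount. Since the final minimum is $0$, this amount is $m_S(B^*)$. The final constant is $L'(B^*)$, which is $L(B^*)$ by Lemma 4.2(a). $\square$

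## 5. Enforcing BAC and BAC$^\varnothing$

Let $e$ be the number of cost functions, $r$ their maximum arity, and $d$ the maximum domain size. In this section only, we adopt the usual conventions for complexity. Domains are intervals stored by their bounds, and every variable belongs to some scope. Reading the cost of a tuple and performing an arithmetic operation take unit time. The space occupied by the input is not counted.

Algorithm 1 is the method of Zytnicki et al. (2009), with immediate updates in place of their queue. For each variable $x$ and each of its two faces $F$, it stores the current minima $m_S(F)$ for $S\ni x$, and their ordinary sum $\sigma(F)$. Infinite terms are counted separately, so one term can be replaced in constant time. Projections are recorded as one offset per function.

---

**Algorithm 1**: Enforcing BAC or BAC$^\varnothing$.

```
1  foreach scope S do Refresh(S)
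2  while some face F = B[x=v] has w_∅ + σ(F) ≥ k do
3      delete v from B_x ; if no value is left then return empty
4      foreach scope S containing x do Refresh(S)

   Procedure Refresh(S)
5      project w_S                                   [BAC^∅ only]
6      foreach face F at a variable of S do
7          recompute m_S(F) and update σ(F)
```

---

The faces satisfying the condition of line 2 are kept in a doubly linked list, built after line 1. After each iteration, we retest the faces visited at line 6, and all $2n$ faces if $w_\varnothing$ has increased.

**Proposition 5.1 (Time and space complexity)** *Under the conventions above, Algorithm 1 uses space $O(n+er)$. It enforces BAC in time $O(er^2d^r)$, and BAC$^\varnothing$ in time*

$$O\big(er^2d^r+erd^{r+1}+n\min\{k,nd\}\big),$$

*which is $O(n^2r^2d^{r+1})$ when $e=O(n^2)$.*

**Proof:** A deletion at $x$ only affects the minima of functions involving $x$, and a projection only affects its own function and $w_\varnothing$. So the stored numbers are exact whenever line 2 is reached. With line 5, the network is also $\varnothing$-IC at that point, unless $w_\varnothing=k$, in which case every face fails. Hence a non-empty output has the required consistency.

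Each function is refreshed at most $1+rd$ times. A refresh costs $O(rd^{r-1})$ for lines 6–7 and $O(d^r)$ for line 5. The constant increases in at most $\min\{k,nd\}$ iterations, each causing $O(n)$ retests, and it never increases for BAC. Finally, we store $O(r)$ numbers per function and $O(1)$ per variable. $\square$

Proposition 4.2 of Zytnicki et al. states the bound $O(n^2r^2d^{r+1})$ with no condition on $e$, whereas its proof establishes $O(er^2d^{r+1}+n\min\{k,nd\})$. Some condition is necessary: for $r=3$ and $d=2$, there can be $\binom n3$ functions, all of which must be read.

The same count covers structured cost functions. In a binary network where each function can be minimized over a product of intervals in time $O(\tau)$, with $\tau\ge1$, a refresh costs $O(\tau)$. Enforcing BAC$^\varnothing$ then takes time $O(n^2d\tau)$. The cases $\tau=d$ and $\tau=1$ are their Propositions 5.1 and 5.2.

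## 6. Comparison with Crisp Bounds Consistency

We now recall the crisp model, separate the two consistencies on an example, and prove the comparison.

**Definition 6.1 (Petit et al., 2000; Zytnicki et al., 2009)** *The constraint network $\mathrm{reify}(\mathcal P)$ has the variables of $\mathcal P$ and, for each scope $S$, a cost variable $z_S$ with domain $\{0,\dots,k-1\}$. Its constraints are:*

- *for each $S$, the constraint $c_S$, which requires $z_S=w_S(t)$ and $w_\varnothing\oplus w_S(t)<k$, where $t$ is the assignment of $S$;*
- *the sum constraint $w_\varnothing\oplus\bigoplus_S z_S<k$.*

When $k=\infty$, we truncate the domain of $z_S$ at any non-negative integer that is at least every finite cost of $w_S$. Larger values cannot satisfy $c_S$.

**Definition 6.2** *A filtering method is stronger than another if it has the empty outcome on every problem where the other does, and on at least one problem where the other does not.*

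**Example 6.3** Let $k=2$ and $w_\varnothing=0$. Take a variable $x$ with domain $\{1,2,3\}$. For $j=1,2,3$, add a variable $y_j$ with domain $\{j\}$ and a function on $\{x,y_j\}$ that costs $0$ if $x=y_j$ and $1$ otherwise.

Every face at $x$ has $L(F)=2$. So no box is $L$-stable, and BAC$^\varnothing$ has the empty outcome. In the reified network, the $j$-th cost variable is the indicator of $x\ne j$, and the sum constraint allows at most one of the three indicators to be $1$. Each of these constraints, taken alone, allows every value of each of its variables. Bounds consistency therefore deletes nothing.

**Lemma 6.4 (Lifting)** *Let $B$ be an $L$-stable box of $\mathcal P$, and let $Z_S=\{m_S(F): F\text{ is a face of }B\}$. Then $A=B\times\prod_S Z_S$ is a bounds consistent box of $\mathrm{reify}(\mathcal P)$.*

**Proof:** Each face $F$ of $B$ has $m_S(F)\le L(F)<k$, so $A$ lies within the domains. Extend $F$ to a box $\widehat F\subseteq A$ by fixing $z_S=m_S(F)$ for every $S$.

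Each constraint is satisfied somewhere in $\widehat F$. Indeed, the sum constraint reads $L(F)<k$, and $c_S$ holds at any point that minimizes $w_S$ on $F$, because $w_\varnothing\oplus m_S(F)\le L(F)<k$.

It remains to note that every face of $A$ contains some $\widehat F$. The face $A[x=v]$ contains the extension of $B[x=v]$, and the face $A[z_S=m_S(F)]$ contains $\widehat F$. $\square$

We can now prove the main result.

**Proposition 6.5** *BAC$^\varnothing$ is stronger than bounds consistency on the reified network. Moreover, for a WCN $\mathcal P$ of any arity on which BAC$^\varnothing$ has a non-empty outcome, every value kept by BAC$^\varnothing$ is kept by bounds consistency on $\mathrm{reify}(\mathcal P)$.*

**Proof:** Suppose that BAC$^\varnothing$ ends with a box $B$. By Lemma 4.2(b), $B$ is $L$-stable. Lemma 6.4 extends it to a bounds consistent box of $\mathrm{reify}(\mathcal P)$. By Lemma 2.2, bounds consistency deletes no value of that box, so its outcome is not empty. Example 6.3 gives strictness. $\square$

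## 7. Other Related Works

The consistencies, the main statements and the counting argument of Section 5 are due to Zytnicki et al. (2009). So is the plan of proving the comparison by exhibiting a bounds consistent subnetwork, and Example 6.3 is a variation on their Example 6.4. Their Lemma 6.5 concerns the reification of a binary network that has already been filtered. The extension to higher arities and the return to the reification of the input are left implicit. Neither step arises here, because $L$ is defined on the input network.

The closest later result that we know is due to Lee and Leung (2012, Theorem 4). They compare strong $\varnothing$-IC with generalized arc consistency on a reification by the inequalities $w_S(t)\le z_S$, again starting from a consistent network. As they point out, strong $\varnothing$-IC and BAC$^\varnothing$ are incomparable. For confluence, they refer to the lattice proofs of Zytnicki et al.

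The ingredients of our proof are classical. The sum of the minima of the cost functions is the basic bound of the linear programming approach to WCSP (Werner, 2007; Dlask, Werner, & de Givry, 2022). Deleting a bound after refuting the corresponding face is the idea of shaving (Lhomme, 1993), which Zytnicki et al. mention as a way to obtain a related filtering on the reified model. What we add is the identification of BAC$^\varnothing$ with shaving against this fixed bound, and the lifting of faces in Lemma 6.4.

## 8. Conclusions

A non-empty BAC$^\varnothing$ closure has as its domains the greatest box whose faces all satisfy $L(F)<k$ in the input network. Confluence follows because $L$ is monotone. The comparison with the reified model follows because the terms of $L(F)$ are themselves values that support the cost variables. The argument relies on costs being moved only to $w_\varnothing$. Projections onto unary functions can change $L$, so it does not extend to soft arc consistency, which is known not to be confluent (Cooper & Schiex, 2004).
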